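# Catching a Subspace Without Looking: What Low-Regret Bandits Must Reveal

Claude

*Autonomous unpublished manuscript*

## Abstract

In a low-rank bandit the reward parameter fluctuates inside an unknown $r$-dimensional subspace of $\mathbb R^d$. Recent work recovers this subspace by paying for probes. We ask whether a learner that only seeks reward reveals it anyway. The actions form the unit sphere, and an observer reads the log of actions and scalar rewards without knowing the algorithm. We give three results. **(i) The passive identification boundary.** For $3\le r<d$, every learner with regret $O(R(T))$ reveals the subspace on almost every instance if and only if $\sum_t R(t)^{-2}=\infty$. Regret $\sqrt{T\log T}$ therefore forces disclosure, while regret $\sqrt T(\log T)^{1/2+\epsilon}$ lets a learner conceal the subspace forever. **(ii) The exact rate.** When the series diverges, one estimator attains error of order $(\sum_{t\le T}R(t)^{-2})^{-1/2}$ on the log of every such learner. For some such learner, no estimator does better. At the optimal regret $\sqrt T$, the rate is $(\log T)^{-1/2}$. **(iii) The role of the rank.** Two directions of the subspace are revealed at a polynomial rate on both sides of the boundary, so the boundary first appears at rank three.

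## 1 Introduction

A recommender keeps a log of what it showed and what it earned. The log was collected to learn the average preference. An analyst may later want the directions along which preferences vary, and the operator may or may not want the analyst to find them.

Formally, the learner plays a unit vector $x_t$ and receives
$$y_t=x_t^\top\theta_t+\varepsilon_t,\qquad \theta_t=Bw_t,$$
where $w_t\in\mathbb R^r$ is a fresh latent state. This is one segment of the model of Khosravi & Huo (2026). They recover $\operatorname{range}(B)$ from squared responses to isotropic probes, and they motivate the probes by arguing that passive recovery is impossible.

There is good reason to expect this. The best action depends only on the mean of $\theta_t$, and a good learner converges to it. Recovering a second moment requires actions that stay away from every quadric. We show that a sufficiently good learner cannot help playing such actions.

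**Related work.** *Subspace recovery assumes a designed experiment.* Quadratic sampling (Chen et al., 2015; Cai & Zhang, 2015), priced probing (Khosravi & Huo, 2026) and adaptive sensing (Saad-Falcon et al., 2025) all use measurements chosen for recovery. Our observer chooses nothing.

*Results on automatic exploration concern the mean.* The closest is that of Banerjee et al. (2023). On curved action sets, they show that regret $O(\sqrt T)$ forces $\lambda_{\min}(\mathbb E\sum_t x_tx_t^\top)=\Omega(\sqrt T)$. Fan et al. (2025) and Güçlü et al. (2026) study this design matrix further. It controls linear functions of the action. Cycling through the coordinate axes makes it perfectly conditioned, yet exposes only the diagonal of the covariance. We need control of quadratic functions along the realized trajectory.

*Least squares needs more excitation than we can guarantee.* The consistency theorem of Lai & Wei (1982) requires $\lambda_{\min}/\log\lambda_{\max}\to\infty$ for the design. Our quadratic design has $\lambda_{\max}\asymp T$, while $\lambda_{\min}$ can be $O(\log T)$. We build on online debiasing (Deshpande et al., 2018; Khamaru et al., 2021).

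To our knowledge, no earlier result derives identification of a covariance or its range from a regret bound alone.

**Contributions.**

- **Must a good learner reveal the subspace? (§2, Theorem 2.1).** It must exactly when $\sum_tR(t)^{-2}$ diverges.
- **How can an observer extract it? (§3, Algorithm 1).** We give an estimator that needs no knowledge of the learner, its regret, the latent law or the noise level.
- **How fast? (§4, Theorems 4.1 and 4.2).** We prove matching upper and lower rates (Table 1).
- **Which part is easy? (§4, Proposition 4.3).** Two directions come at a polynomial rate, which settles ranks one and two.

**Table 1: What a regret bound guarantees the observer**, for $3\le r<d$. Each rate is attained for every learner and is unimprovable for some learner.

| Regret of the learner | Subspace error after $T$ rounds |
|---|---|
| $\sqrt T$ | $(\log T)^{-1/2}$ |
| $\sqrt T(\log T)^\gamma$, $0<\gamma<1/2$ | $(\log T)^{\gamma-1/2}$ |
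| $\sqrt{T\log T}$ | $(\log\log T)^{-1/2}$ |
| $\sqrt T(\log T)^\gamma$, $\gamma>1/2$ | consistent recovery can be impossible |

## 2 Setting and Passive Identification

**Low-rank model.** Fix $d\ge3$ and $1\le r<d$. The matrix $B\in\mathbb R^{d\times r}$ has full column rank, and $P^\star$ projects onto its range. Its columns need not be orthonormal. The states $w_t$ are i.i.d. with mean $\bar a\ne0$, a positive definite second moment and a finite fourth moment. The noise is i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of the states.

In the *Gaussian family*, $w_t\sim\mathcal N(\bar a,I_r)$ and the instance is $\vartheta=(B,\bar a,\sigma)$. This covers every Gaussian $\theta_t$ whose covariance has rank $r$ and whose mean is a nonzero vector in its range. "Almost every" refers to Lebesgue measure.

**Learners and regret.** A learner chooses $x_t\in\mathbb S^{d-1}$ from its past observations and an independent random seed. Its *log* is $(x_t,y_t)_{t\le T}$. With $\mu=B\bar a$, $x^\star=\mu/\|\mu\|$ and $\delta_t=x_t-x^\star$, its regret is
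$$\mathrm{Reg}_T=\mathbb E\sum_{t\le T}(x^\star-x_t)^\top\mu=\frac{\|\mu\|}{2}\,\mathbb E\sum_{t\le T}\|\delta_t\|^2. \tag{1}$$
A *rate* is a function $R(t)=\sqrt t\,L(t)$ with $L$ nondecreasing, $L\ge1$ and $L(t)=O(\log t)$. We write
$$\Lambda_T:=\sum_{t\le T}R(t)^{-2}.$$
The constant in $\mathrm{Reg}_T=O(R(T))$ may depend on the instance.

**Quadratic measurements.** As in Khosravi & Huo (2026), we work with squared rewards. Given the past and the action, $y_t^2$ has mean $x_t^\top\Gamma x_t$, where
$$\Gamma:=\mathbb E[\theta_t\theta_t^\top]+\sigma^2I_d.$$
The top-$r$ eigenspace of $\Gamma$ is $\operatorname{range}(B)$.

**Theorem 2.1 (Passive identification boundary).** *Consider the Gaussian family with $3\le r<d$, and let $R$ be a rate.*

1. ***Disclosure.*** *Suppose $\Lambda_\infty=\infty$. There is one measurable function $f$ of the infinite log with the following property. For every learner, and almost every instance on which it has regret $O(R(T))$, $f=P^\star$ with probability one.*
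2. ***Concealment.*** *Suppose $\Lambda_\infty<\infty$. There is a learner with regret $O(R(T))$ on every instance and the following property. For every measurable function $f$ of its infinite log, and almost every instance, $f=P^\star$ with probability zero.*

An exceptional set is unavoidable in part 1. A learner that always plays $e_1$ has zero regret when $x^\star=e_1$, and it sees only one coordinate of $\theta_t$.

## 3 Algorithms

**Design challenges.** The observer faces three problems. *The entries of $\Gamma$ are learned at different speeds.* We estimate the easy part, $\Gamma x^\star$, from a long prefix of the log and subtract it from a much shorter one. *Distant actions make the remaining design ill conditioned.* We discard them. *Actions depend on earlier noise.* We correct the resulting bias with weights computed in time order.

Let $\bar x_t$ be the average of the first $t$ actions. The map $\operatorname{rd}_J$ rounds each coordinate down to a multiple of $2^{-3J}$ and normalizes the result, returning $e_1$ if the result is zero. For a unit vector $p$, let $\mathrm{Sym}_p$ be the space of symmetric matrices $H$ with $Hp=0$, with the Frobenius inner product. We write $a\otimes a$ for the operator $H\mapsto\langle a,H\rangle a$. The operators in steps 2 and 3 act on $\mathrm{Sym}_p$.

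**Algorithm 1 (Observer).** For each stage $J\in\{4,16,64,\dots\}$ with $N_J:=2^{32J}\le T$:

1. *Pilot.* Let $\widetilde\Gamma$ minimize $\|G\|_F^2+\sum_{t\le N_J}(y_t^2-x_t^\top Gx_t)^2$ over symmetric $G$. Set $p=\operatorname{rd}_J(\bar x_{N_J})$, $\Pi=I-pp^\top$ and $\Gamma_0=\widetilde\Gamma-\Pi\widetilde\Gamma\Pi$.
2. *Localize.* For $2^J<t\le2^{2J}$, set
$$z_t=\Pi x_t,\qquad a_t=z_tz_t^\top\mathbf 1\{\|z_t\|\le2Jt^{-1/4}\},\qquad Y_t=y_t^2-x_t^\top\Gamma_0x_t.$$
Summing over these rounds, set $V=I+\sum_ta_t\otimes a_t$ and $\tilde h=V^{-1}\sum_ta_tY_t$.
3. *Choose weights.* Let $n=\sqrt J$ and $S_1=0$. For $i=1,\dots,n$:
   - Let $W_i=(2^{J+(i-1)n},2^{J+in}]$ and $M_i=J^{-1/4}\big(I+\sum_{t\in W_1\cup\dots\cup W_{i-1}}a_t\otimes a_t\big)$.
   - Let $W_i'$ be the longest initial part of $W_i$ for which $G_i:=\sum_{t\in W_i'}a_t\otimes a_t\preceq M_i$.
   - Set $\omega_t=S_i^\top M_i^{-1}a_t$ on $W_i'$, and $\omega_t=0$ on $W_i\setminus W_i'$.
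   - Set $S_{i+1}=S_i+\lambda_{\min}(G_i)I-G_iM_i^{-1}S_i$.
4. *Debias.* Set $\lambda_J=\sum_i\lambda_{\min}(G_i)$ and $U_J=\lambda_J(\Gamma_0+\tilde h)+\sum_t\omega_t(Y_t-\langle a_t,\tilde h\rangle)$.

Return $\widehat\Gamma_T=\sum_JU_J/\sum_J\lambda_J$, or zero if the denominator vanishes, and its top-$r$ projector $\widehat P_T$.

The learner that reveals least is a variant of the phased scheme of Rusmevichientong & Tsitsiklis (2010). It spends its regret budget on the coordinate axes.

**Algorithm 2 (Discreet learner).** Play $e_1$ in round 1. In each epoch $(2^j,2^{j+1}]$, $j\ge0$:

1. Cycle through $e_1,\dots,e_d$ until each has been played $m_j=\lceil R(2^j)\rceil$ times or the epoch ends.
2. Let $\hat\mu_j$ be the vector of the $d$ mean rewards from step 1. Play $\hat\mu_j/\|\hat\mu_j\|$ for the rest of the epoch.

## 4 Recovery guarantees

**Assumptions.** Theorem 4.1 and Proposition 4.3 allow any latent law from §2. Theorem 4.2 uses the Gaussian family. None of them assumes anything about the conditioning of the played actions.

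**Theorem 4.1 (Recovery from any low-regret log).** *Fix the latent law, $\sigma$, a learner, and a rate with $\Lambda_\infty=\infty$. Let $\mathcal B$ be the set of $B$ on which the learner has regret $O(R(T))$. For almost every $B\in\mathcal B$, Algorithm 1 satisfies $\widehat\Gamma_T\to\Gamma$ and $\widehat P_T\to P^\star$ almost surely. If $B$ is drawn from any density on $\mathcal B$, then*
$$\|\widehat\Gamma_T-\Gamma\|_F+\|\widehat P_T-P^\star\|_{\rm op}=O_P\big(\Lambda_T^{-1/2}\big).$$

**Theorem 4.2 (No faster guarantee is possible).** *Consider the Gaussian family with $3\le r<d$, and any rate $R$. Algorithm 2 has regret $O(R(T))$ on every instance. If the instance is drawn from any density, then*
$$\lim_{\epsilon\downarrow0}\ \sup_T\ \sup_{\widehat P}\ \Pr\big(\|\widehat P-P^\star\|_{\rm op}\le\epsilon\Lambda_T^{-1/2}\big)=0.$$
*Here $\widehat P$ ranges over all estimators based on the first $T$ rounds of its log, and $T=\infty$ is allowed when $\Lambda_\infty<\infty$.*

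**Reading the bounds.** The intuition is as follows. On the sphere, information about $x^\star$ is paid for in regret. A learner that has spent $R(t)$ is still uncertain about $x^\star$ by $R(t)^{-1/2}$ in every direction. Its action is therefore displaced from $x^\star$ in a way it cannot control, and this displacement serves as a probe. It perturbs the hardest quadratic measurements by $1/R(t)$, which yields information $1/R(t)^2$. Concealment requires a larger budget because the learner must locate $x^\star$ more precisely than reward alone would justify.

**Proposition 4.3 (Two directions are easy).** *In the setting of Theorem 4.1, drop the assumption $\Lambda_\infty=\infty$. For almost every $B\in\mathcal B$, the pilot of the last completed stage satisfies*
$$\|p-x^\star\|+\|\widetilde\Gamma p-\Gamma x^\star\|=O(T^{-1/64})\quad\text{almost surely.}$$
*If $r\le2$, then $x^\star$ and $\Gamma x^\star$ span $\operatorname{range}(B)$ for almost every $B$.*

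We have not optimized the exponent.

## 5 Conclusion

On the sphere, low regret alone identifies the latent subspace, and the series $\sum_tR(t)^{-2}$ decides how low is low enough. The result also measures what probes are worth. Isotropic probes reach error $\epsilon$ in order $\epsilon^{-2}$ rounds. The log of a $\sqrt T$-regret learner reaches it too, but can require $\exp(\Theta(\epsilon^{-2}))$ rounds. An observer tracking a moving subspace can therefore rely on the log only when segments are exponentially long.

**Limitations and future work.** The results are asymptotic in $T$ at fixed $d$. Algorithm 1 establishes the rate and is not meant for practical horizons. We assume the full sphere, independent latent states and Gaussian observation noise. The dependence on $d$ and the boundary for other curved action sets remain open.

## A Proofs

The argument has five parts.

1. §A.1 places a Gaussian prior on $B$ and fixes notation.
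2. §A.2 shows that low regret forces quadratic excitation. This is the main step.
3. §A.3 analyzes one stage of Algorithm 1.
4. §A.4 proves Theorem 4.1 and Proposition 4.3.
5. §A.5 proves Theorem 4.2 and deduces Theorem 2.1.

### A.1 Preliminaries and notation

Fix the latent law, $\sigma$, the learner and a rate. Let $\mathcal B_k$ be the set of full-rank $B$ such that
$$\|B\|_F\le k,\qquad \mathbb E_B\sum_{s\le t}\|\delta_s\|^2\le kR(t)\quad\text{for all }t.$$
By (1), these Borel sets increase to $\mathcal B$.

Let $\mathbb P_0$ be the law of the interaction when $B$ has independent standard Gaussian entries. This use of a prior is the Bayesian embedding of Sternby (1977) and Kumar (1990). Fix $k$ with $\mathbb P_0(B\in\mathcal B_k)>0$. Through §A.4 we work under $\mathbb P=\mathbb P_0(\cdot\mid B\in\mathcal B_k)$, so $\mathbb P\le C\,\mathbb P_0$.

The constants $c,C>0$ may depend on everything fixed so far, but not on $t,J,T,\rho$ or $\eta$. All statements about a stage assume that $J$ exceeds such a constant. Put $L_J=L(N_J)\le CJ$ and $q_t=\mathbb E\|\delta_t\|^2$. Convexity gives
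$$\mathbb E\|\bar x_t-x^\star\|^2\le kR(t)/t. \tag{2}$$
For symmetric $H$, a unit vector $u$ and $\Pi=I-uu^\top$, we have $H-\Pi H\Pi=uu^\top H+\Pi Huu^\top$. Hence
$$\|H-\Pi H\Pi\|_F\le2\|Hu\|. \tag{3}$$

Let $\mathcal G_t$ be generated by the seed and $(x_s,w_s,y_s)_{s<t}$. It includes the past latent states and determines $x_t$. Let $\mathcal F_t=\mathcal G_t\vee\sigma(B)$. The noise $\zeta_t=y_t^2-x_t^\top\Gamma x_t$ satisfies $\mathbb E[\zeta_t\mid\mathcal F_t]=0$ and $\mathbb E[\zeta_t^2\mid\mathcal F_t]\le C$.

**Lemma A.1 (Self-normalized second moment).** *Let $a_t$ be finitely many $\mathcal F_t$-measurable symmetric matrices with $\sum_t\|a_t\|_F^2\le K$, and let $V=I+\sum_ta_t\otimes a_t$. Then $\mathbb E\|\sum_ta_t\zeta_t\|_{V^{-1}}^2\le C\log(1+K)$.*

*Proof.* We follow Lai & Wei (1982). Let $X_t$ and $V_t$ be the partial sums. Then
$$\mathbb E\big[\|X_t\|^2_{V_t^{-1}}\mid\mathcal F_t\big]\le\|X_{t-1}\|^2_{V_{t-1}^{-1}}+C\|a_t\|^2_{V_t^{-1}}.$$
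Also $\|a_t\|^2_{V_t^{-1}}=1-\det V_{t-1}/\det V_t\le\log(\det V_t/\det V_{t-1})$. Sum over $t$. □

### A.2 Low regret forces quadratic excitation

Write $\Pi_t=I-x_tx_t^\top$. We first treat a quadratic form chosen from the past.

**Lemma A.2 (One round).** *Let $H_t$ be a symmetric matrix determined by $\mathcal G_t$ and independent randomness. For every $\rho>0$,*
$$\mathbb P\Big(\|\Pi_tH_t\Pi_t\|_{\rm op}\ge\tfrac12,\ \ |x^{\star\top}\Pi_tH_t\Pi_tx^\star|\le\rho\Big)\le C\big[\rho\,(R(t)+tq_t)\big]^{1/4}.$$

*Proof.* Call the event $E$. Under $\mathbb P_0$, condition on $\mathcal G_t$ and $H_t$. Then $B$ is Gaussian with precision form
$$Z\mapsto\|Z\|_F^2+\sigma^{-2}\sum_{s<t}(x_s^\top Zw_s)^2.$$
If $\|\Pi_tH_t\Pi_t\|_{\rm op}\ge1/2$, choose a unit vector $v\perp x_t$ with $|v^\top H_tv|\ge1/2$. Take $Z=v\bar a^\top/\|\bar a\|^2$, so that $Z\bar a=v$. Since $|x_s^\top v|\le\|x_s-x_t\|$, the precision form at $Z$ is at most
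$$Q_t:=\|\bar a\|^{-2}\Big(1+\sigma^{-2}\sum_{s<t}\|x_s-x_t\|^2\|w_s\|^2\Big).$$

Condition also on the component $B_0$ of $B$ orthogonal to $Z$. Then $B=B_0+\xi Z$, where $\xi$ is Gaussian with density at most $\sqrt{Q_t}$. Since $\mu=B_0\bar a+\xi v$, the quantity $\mu^\top\Pi_tH_t\Pi_t\mu$ is a quadratic in $\xi$ whose leading coefficient has modulus at least $1/2$. Such a quadratic lies in $[-\rho',\rho']$ on a set of length at most $4\sqrt{\rho'}$. On $\mathcal B_k$ we have $\|\mu\|\le C$. Therefore, for every $\tau>0$,
$$\mathbb P(E,\ Q_t\le\tau)\le C\sqrt{\rho\tau}.$$

To bound $Q_t$, use $\|x_s-x_t\|\le\|\delta_s\|+\|\delta_t\|$. The state $w_s$ is independent of $\delta_s$, and Cauchy–Schwarz handles $\delta_t$:
$$\mathbb E\sqrt{Q_t}\le C\Big(1+\Big(\sum_{s<t}q_s\Big)^{1/2}+\mathbb E\Big[\|\delta_t\|\Big(\sum_{s<t}\|w_s\|^2\Big)^{1/2}\Big]\Big)\le C\sqrt m,$$
where $m=R(t)+tq_t$. Markov's inequality gives $\mathbb P(E)\le C\sqrt{\rho\tau}+C\sqrt{m/\tau}$. Take $\tau=\sqrt{m/\rho}$. □

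The least excited form is determined in hindsight, so Lemma A.2 does not apply to it directly. We decouple it from the data using mutual information, in the spirit of Russo & Zou (2016). The form can be described by $O(\log J)$ bits, and these bits cannot be revealed anew at each of $\sqrt J$ time scales.

**Lemma A.3 (All forms at once).** *Let $W=(2^\ell,2^{\ell+\sqrt J}]$ for an integer $\ell\in[J,16J]$, and let $\nu$ be the probability measure on $W$ with $\nu(t)\propto1/t$. Let $\eta\in[1/J,1]$ and $\rho_t=\eta/(L_J\sqrt t)$. With probability at least $1-C(\eta^{1/4}+J^{-1/5})$, every symmetric $H$ with $Hx^\star=0$ and $\|H\|_{\rm op}=1$ satisfies*
$$\nu\big\{t:\ \|\delta_t\|\le Jt^{-1/4},\ \ |x_t^\top Hx_t|\ge\rho_t\big\}\ge\tfrac12.$$

*Proof.* We use $\sqrt J/2\le\sum_{t\in W}1/t\le\sqrt J$ and $\rho_t\ge cJ^{-2}t^{-1/2}$ throughout.

*Distant rounds.* On each dyadic block $(2^j,2^{j+1}]$ of $W$, we have $\sum_tt^{-1/2}q_t\le2^{-j/2}kR(2^{j+1})\le CL_J$. Hence
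$$\sum_t\nu(t)\sqrt t\,q_t\le CL_J. \tag{4}$$
The rounds with $\|\delta_t\|>Jt^{-1/4}$ thus have expected $\nu$-mass at most $C/J$. Their mass exceeds $1/4$ with probability at most $C/J$.

*A net.* Let $\mathcal N$ be a $J^{-5}$-net of the symmetric matrices of operator norm one, with $\log|\mathcal N|\le C\log J$. Let $F_t(H,u,b)$ be the event
$$\|\Pi_tH\Pi_t\|_{\rm op}\ge\tfrac12,\qquad\|\Pi_tu\|\le bJt^{-1/4},\qquad|u^\top\Pi_tH\Pi_tu|\le b\rho_t.$$
Let $H$ be as in the lemma, and suppose $\|\delta_t\|\le Jt^{-1/4}$ and $|x_t^\top Hx_t|<\rho_t$. Then $\|\Pi_tx^\star\|\le\|\delta_t\|$ and
$$x^{\star\top}\Pi_tH\Pi_tx^\star=(x_t^\top x^\star)^2\,x_t^\top Hx_t.$$
By (3), $\|H-\Pi_tH\Pi_t\|_{\rm op}\le2\|\delta_t\|$. Replacing $H$ by its nearest net point $H'$ changes the displayed quadratic form by at most $J^{-3}t^{-1/2}\le\rho_t$. So $F_t(H',x^\star,2)$ holds.

Let $\widehat H$ be the first element of $\mathcal N$ that maximizes $\nu\{t:F_t(\cdot,x^\star,2)\text{ holds}\}$. The lemma can fail only if this maximum or the mass of the distant rounds exceeds $1/4$. By Markov's inequality it suffices to prove
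$$\sum_t\nu(t)\,\mathbb P\big(F_t(\widehat H,x^\star,2)\big)\le C(\eta^{1/4}+J^{-1/5}). \tag{5}$$

*The event is decided soon after round $t$.* Put $t'=J^{20}t\le N_J$. By (2),
$$\mathbb P\big(\|\bar x_{t'}-x^\star\|>J^{-4}t^{-1/4}\big)\le C/J.$$
If $\|u-u'\|\le J^{-4}t^{-1/4}$, $H\in\mathcal N$ and $b\le3$, then $F_t(H,u,b)$ implies $F_t(H,u',b+1)$. Indeed, the quadratic form changes by at most $7J^{-3}t^{-1/2}\le\rho_t$.

*Decoupling.* Let $\mathrm{Ent}(t)$ be the conditional Shannon entropy of $\widehat H$ given $\mathcal G_t$. It is nonincreasing and lies in $[0,\log|\mathcal N|]$. Draw $H_t$ from $\mathbb P(\widehat H\in\cdot\mid\mathcal G_t)$ using fresh randomness.

Consider the joint law of the history generating $\mathcal G_{t'}$ with $\widehat H$, and its joint law with $H_t$. The KL divergence of the first from the second is $I_t:=\mathrm{Ent}(t)-\mathrm{Ent}(t')$. Both $x_t$ and $\bar x_{t'}$ are $\mathcal G_{t'}$-measurable, so Pinsker's inequality gives the middle step in
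$$\begin{aligned}\mathbb P(F_t(\widehat H,x^\star,2))&\le\mathbb P(F_t(\widehat H,\bar x_{t'},3))+C/J\\&\le\mathbb P(F_t(H_t,\bar x_{t'},3))+\sqrt{I_t}+C/J\\&\le\mathbb P(F_t(H_t,x^\star,4))+\sqrt{I_t}+C/J.\end{aligned}$$

*Averaging.* Lemma A.2 applies to the last probability. Since $\rho_tR(t)\le\eta$, Jensen's inequality and (4) bound its $\nu$-average by $C\eta^{1/4}$.

Put $K=1+20\log_2J$. On the block $(2^j,2^{j+1}]$ we have $I_t\le\mathrm{Ent}(2^j)-\mathrm{Ent}(2^{j+K})$, and each block has $\nu$-mass at most $2/\sqrt J$. Telescoping gives
$$\sum_t\nu(t)I_t\le\frac{2K\log|\mathcal N|}{\sqrt J}\le\frac{C\log^2J}{\sqrt J}.$$
Thus $\sum_t\nu(t)\sqrt{I_t}\le CJ^{-1/5}$, which proves (5). □

### A.3 One stage of the estimator

Let $p^\circ=\operatorname{rd}_J(x^\star)$, so that $\|p^\circ-x^\star\|\le C2^{-3J}$. A superscript $\circ$ marks quantities computed with $p^\circ$ in place of $p$. Since $p^\circ$ is a function of $B$, both $a_t^\circ$ and $\omega_t^\circ$ are $\mathcal F_t$-measurable. This is the purpose of the rounding.

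**Lemma A.4 (Pilot).** *With probability at least $1-CJ^{-1/5}$, we have $p=p^\circ$ and $\|(\widetilde\Gamma-\Gamma)p\|\le2^{-2J}$.*

*Proof.* Write $N=N_J$.

*Rounding.* Under $\mathbb P_0$, the vector $x^\star$ is uniform on the sphere. As $d\ge3$, its coordinates have bounded densities. With probability at least $1-C2^{-3J}$, they are all farther than $2^{-6J}$ from the grid $2^{-3J}\mathbb Z$. By (2), $\|\bar x_N-x^\star\|\le2^{-6J}$ with probability at least $1-CJ2^{-4J}$. These two events give $p=p^\circ$.

*The value at $x^\star$.* Put $\Delta=\widetilde\Gamma-\Gamma$. The design-weighted ridge error is at most $\|\Gamma\|_F$ plus the self-normalized noise of Lemma A.1 with $a_t=x_tx_t^\top$. That lemma, the regret bound and Markov's inequality give, with probability at least $1-C/J$,
$$\|\Delta\|_F^2+\sum_{t\le N}(x_t^\top\Delta x_t)^2\le J^2,\qquad\sum_{t\le N}\|\delta_t\|^2\le J^2\sqrt N. \tag{6}$$
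Write $\Delta x^\star=\alpha x^\star+g$ with $g\perp x^\star$. Averaging $|\alpha|\le|x_t^\top\Delta x_t|+2J\|\delta_t\|$ over $t\le N$ gives $|\alpha|\le3J^22^{-8J}$.

*The gradient at $x^\star$.* Since $2\delta_t^\top x^\star=-\|\delta_t\|^2$,
$$x_t^\top\Delta x_t=\alpha(1-\|\delta_t\|^2)+2g^\top x_t+\delta_t^\top\Delta\delta_t. \tag{7}$$
If $g\ne0$, apply Lemma A.3 with $\ell=16J$, $\eta=1/J$ and $H=gg^\top/\|g\|^2$. Its set of $\nu$-mass $1/2$ contains at least $2^{16J}$ rounds. By (6), one of them has $|x_t^\top\Delta x_t|\le J2^{-8J}$.

In that round $\|\delta_t\|^2\le J^22^{-8J}$, so (7) gives $|g^\top x_t|\le3J^32^{-8J}$. But $(g^\top x_t)^2\ge\rho_t\|g\|^2\ge2^{-9J}\|g\|^2$. Hence $\|g\|\le2^{-3J}$. Finally,
$$\|\Delta p^\circ\|\le|\alpha|+\|g\|+J\|p^\circ-x^\star\|\le2^{-2J}.\qquad\square$$

**Lemma A.5 (Weights).** *Put $M_{n+1}=J^{-1/4}V$. For every $p$, every action sequence and every $u\in\mathrm{Sym}_p$ with $\|u\|_F=1$,*
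$$\sum_t\langle\omega_t,u\rangle^2+\|S_{n+1}u\|^2_{M_{n+1}^{-1}}\le\lambda_J\le16J^5. \tag{8}$$
*Moreover, $W_i'\ne W_i$ for at most $CJ^{1/4}\log J$ indices $i$.*

*Proof.* The truncation in step 2 gives $\sum_t\|a_t\|_F^2\le16J^4\sum_t1/t\le16J^5$, which bounds $\lambda_J$.

Fix $i$ and put $v=M_i^{-1}S_iu$. Put $f=\lambda_{\min}(G_i)G_i^{-1}u$ if $G_i$ is invertible, and $f=0$ otherwise. Then
$$S_{i+1}u=S_iu+G_i(f-v),\qquad\|f\|_{G_i}^2\le\lambda_{\min}(G_i).$$
Since $M_{i+1}\succeq M_i\succeq G_i$,
$$\begin{aligned}\|S_{i+1}u\|^2_{M_{i+1}^{-1}}-\|S_iu\|^2_{M_i^{-1}}&\le2\langle v,G_i(f-v)\rangle+\|f-v\|^2_{G_i}\\&=\|f\|_{G_i}^2-\|v\|_{G_i}^2.\end{aligned}$$
Now $\|v\|_{G_i}^2=\sum_{t\in W_i}\langle\omega_t,u\rangle^2$. Summing over $i$ proves (8).

If $W_i'\ne W_i$, then $\sum_{t\in W_i}a_t\otimes a_t\not\preceq M_i$, and so $\det M_{i+1}\ge(1+J^{-1/4})\det M_i$. The count follows from $\log(\det M_{n+1}/\det M_1)=\log\det V\le C\log J$. □

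**Lemma A.6 (Stage error).** *With probability at least $1-CJ^{-1/10}$, we have $\lambda_J=\lambda_J^\circ$ and*
$$\Big\|U_J-\lambda_J\Gamma-\sum_t\omega_t^\circ\zeta_t\Big\|_F\le CJ^{-1/16}\sqrt{\lambda_J^\circ}.$$

*Proof.* Work on the event of Lemma A.4. Put $h=\Pi\Gamma\Pi$, $\Delta_0=\Delta-\Pi\Delta\Pi$ and $b_t=-x_t^\top\Delta_0x_t$. By (3), $\|\Delta_0\|_F\le2^{1-2J}$, and hence $(\sum_tb_t^2)^{1/2}\le2^{1-J}$ over the stage.

We have $\Gamma_0+h=\Gamma+\Delta_0$. Thus $Y_t=\langle a_t,h\rangle+\zeta_t+b_t$ whenever $a_t\ne0$. The recursion in step 3 gives $\sum_t\omega_t\langle a_t,\cdot\rangle=\lambda_JI-S_{n+1}^\top$. Therefore
$$U_J-\lambda_J\Gamma-\sum_t\omega_t\zeta_t=\lambda_J\Delta_0+\sum_t\omega_tb_t+S_{n+1}^\top(\tilde h-h).$$
By (8) and Cauchy–Schwarz, the first two terms on the right have norm at most $C2^{-J}\sqrt{\lambda_J}$. The third has norm at most $\sqrt{\lambda_J}\,J^{-1/8}\|\tilde h-h\|_V$. The ridge formula gives
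$$\|\tilde h-h\|_V\le\|h\|_F+\Big(\sum_tb_t^2\Big)^{1/2}+\Big\|\sum_ta_t\zeta_t\Big\|_{V^{-1}}.$$
Apply Lemma A.1 to $a_t^\circ$. The last term is at most $J^{1/16}$ outside an event of probability $CJ^{-1/8}\log J\le CJ^{-1/10}$. □

**Lemma A.7 (Stage information).** *For $\eta\in[1/J,1]$, with probability at least $1-C(\eta^{1/4}+J^{-1/5})$,*
$$\lambda_J^\circ\ge c\eta^2J/L_J^2.$$

*Proof.* Suppose the conclusion of Lemma A.3 holds on $W_i$. Take $H\in\mathrm{Sym}_{p^\circ}$ with $\|H\|_{\rm op}=1$, and let $H'$ be its compression to $x^{\star\perp}$. By (3), $\|H-H'\|_{\rm op}\le C2^{-3J}\le\rho_t/4$ for all $t\le2^{2J}$.

Apply Lemma A.3 to $H'/\|H'\|_{\rm op}$. On a set of $\nu$-mass at least $1/2$, we obtain $\|z_t^\circ\|\le2Jt^{-1/4}$ and $|\langle a_t^\circ,H\rangle|=|x_t^\top Hx_t|\ge\rho_t/2$. Since $\|H\|_F^2\le d$,
$$\lambda_{\min}\Big(\sum_{t\in W_i}a_t^\circ\otimes a_t^\circ\Big)\ge\frac{\eta^2\sqrt J}{16dL_J^2}.$$
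By Markov's inequality, this holds for at least half of the $\sqrt J$ windows with the stated probability. By Lemma A.5, at most a quarter of all windows are shortened. Sum over the remaining quarter. □

### A.4 Proof of Theorem 4.1 and Proposition 4.3

*Total information.* Sums over $J$ run over the stages with $N_J\le T$. Put $A_T=\sum_J\lambda_J^\circ$ and $\Lambda_T'=\sum_JJ/L_J^2$. Since $L$ is nondecreasing,
$$\sum_{N_J<t\le N_{4J}}R(t)^{-2}\le96J/L_J^2.$$
So $\Lambda_T\le C+96\Lambda_T'$, and $\Lambda_T'\to\infty$.

Fix $\eta\in(0,1]$ and give stage $J$ the weight $J/(L_J^2\Lambda_T')$. The stages that violate the bound of Lemma A.7 have expected total weight at most $C\eta^{1/4}+o(1)$. By Markov's inequality,
$$\limsup_{T\to\infty}\mathbb P\big(A_T<c\eta^2\Lambda_T\big)\le C\eta^{1/4}.$$
Thus $\Lambda_T/A_T=O_P(1)$. Since $A_T$ is nondecreasing, $A_T\to\infty$ almost surely.

*Total error.* The sums of $J^{-1/10}$ and $J^{-1/16}$ over powers of four converge. By Lemma A.6 and Borel–Cantelli, almost surely
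$$\widehat\Gamma_T-\Gamma=\frac{X_T+O(1+\sqrt{A_T})}{A_T+O(1)},\qquad X_T:=\sum_J\sum_t\omega_t^\circ\zeta_t, \tag{9}$$
where the implied constants are random, finite and independent of $T$.

The ranges $(2^J,2^{2J}]$ of different stages are disjoint. Each coordinate of $X_T$ is therefore a value of one square-integrable martingale. By (8), its predictable variation at that time is at most $CA_T$.

The inequality of Dubins & Savage (1965) states that such a martingale $X$, started at zero, satisfies
$$\Pr\big(\exists t:\ X_t\ge\alpha+\beta\langle X\rangle_t\big)\le(1+\alpha\beta)^{-1}\qquad(\alpha,\beta>0).$$
Apply it to each coordinate and its negative. Fixing an arbitrarily small $\beta$ and letting $\alpha\to\infty$ shows that $X_T/A_T\to0$ almost surely. Taking $\alpha=K\sqrt{\Lambda_T}$ and $\beta=K/\sqrt{\Lambda_T}$ with $K$ large shows that $X_T/A_T=O_P(\Lambda_T^{-1/2})$.

By (9), both claims about $\widehat\Gamma_T$ hold under $\mathbb P$. The matrix $\Gamma$ has a positive gap after its $r$-th eigenvalue, so the Davis–Kahan theorem gives the same claims for $\widehat P_T$.

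*Removing the prior.* By Fubini, almost sure convergence holds for almost every $B\in\mathcal B_k$. Take the union over $k$. Any density on $\mathcal B$ is, apart from an arbitrarily small mass, dominated by a multiple of the Gaussian density on some $\mathcal B_k$. This transfers the $O_P$ bound and proves Theorem 4.1. □

*Proof of Proposition 4.3.* Lemma A.4 does not use $\Lambda_\infty=\infty$. By Borel–Cantelli, its conclusion holds at all but finitely many stages. The last completed stage has $T<N_{4J}=2^{128J}$, so $2^{-2J}\le T^{-1/64}$. Removing the prior as above gives the rate.

Both $x^\star$ and $\Gamma x^\star$ lie in $\operatorname{range}(B)$, which settles $r=1$. For $r=2$, they are parallel exactly when $\mathbb E[w_tw_t^\top]B^\top B\bar a$ is parallel to $\bar a$. This is a polynomial condition on $B$. It is nontrivial because the vectors $B^\top B\bar a$ fill an open half-plane, so it holds only on a null set. □

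### A.5 Proof of Theorems 4.2 and 2.1

We now work in the Gaussian family. Define
$$\Psi(\vartheta)=(\mu,\ \Gamma\mu,\ \operatorname{diag}\Gamma)\in\mathbb R^{3d}.$$
We show that Algorithm 2 reveals little beyond $\Psi$, and that the subspace can move while $\Psi$ stays fixed.

**Lemma A.8 (Regret and information of Algorithm 2).** *Algorithm 2 has regret $O(R(T))$. On any compact set of instances there is a constant $C$ such that, whenever $\Psi(\vartheta)=\Psi(\vartheta')$, the laws of the logs satisfy*
$$\mathrm{KL}(\mathbb P_\vartheta^T\,\|\,\mathbb P_{\vartheta'}^T)\le C\|\Gamma-\Gamma'\|_{\rm op}^2\Lambda_T\qquad\text{for all }T.$$

*Proof.* On an exploitation round of epoch $j$, we have $\|\delta_t\|\le2\|\hat\mu_j-\mu\|/\|\mu\|$. Hence $\mathbb E\|\delta_t\|^2\le C/m_j$ and $\mathbb E\|\delta_t\|^4\le C/m_j^2$. The regret is at most
$$C+C\sum_{2^j<T}\big(m_j+2^j/m_j\big)\le C+CL(T)\sum_{2^j<T}2^{j/2}=O(R(T)).$$

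The response to an action $x$ is Gaussian with mean $x^\top\mu$ and variance $v=x^\top\Gamma x-(x^\top\mu)^2\ge\sigma^2$. Two Gaussians with equal means and variances $v,v'$ have divergence at most $(v-v')^2/(2vv')$.

Put $\Delta=\Gamma-\Gamma'$. Axis rounds contribute nothing, since $\operatorname{diag}\Delta=0$. On other rounds $v-v'=\delta_t^\top\Delta\delta_t$, since $\Delta x^\star=0$. The chain rule gives
$$\mathrm{KL}\le C\|\Delta\|_{\rm op}^2\sum_{2^j<T}\frac{2^j}{m_j^2}\le C\|\Delta\|_{\rm op}^2\sum_{2^j<T}L(2^j)^{-2}\le C\|\Delta\|_{\rm op}^2\Lambda_T.$$
The last step uses $L(2^j)^{-2}\le2\sum_{2^{j-1}<t\le2^j}R(t)^{-2}$. The divergence for $T=\infty$ is the limit of the finite-horizon divergences. □

**Lemma A.9 (The subspace moves at fixed $\Psi$).** *Let $3\le r<d$. Almost every instance has a neighborhood with smooth coordinates $(s,\xi)$ in which $s$ is an entry of $P^\star$ and $\Psi$ depends only on $\xi$.*

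*Proof.* We bound the rank of the derivative of $(\Psi,P^\star)$ at $B=\binom{I_r}{0}$, $\bar a=(1,\dots,1)^\top$ and $\sigma=1$. Varying the lower block of $B$ moves $P^\star$ in $r(d-r)$ independent directions.

Varying the upper block $B_1$, together with $\bar a$ and $\sigma$, leaves $P^\star$ fixed. These variations move the three quantities
$$\mu_1=B_1\bar a,\qquad\sigma^2=\Gamma_{dd},\qquad\Gamma_1=B_1B_1^\top+\mu_1\mu_1^\top+\sigma^2I_r$$
freely to first order, with $\Gamma_1$ symmetric. The map $\Psi$ records $\mu_1$, $\sigma^2$ and $\operatorname{diag}\Gamma_1$, which contribute rank $2r+1$.

With these fixed, changing the off-diagonal entry $(i,j)$ of $\Gamma_1$ changes $\Gamma_1\mu_1$ along $e_i+e_j$. These vectors span $\mathbb R^r$ because $r\ge3$. The total rank is therefore at least
$$r(d-r)+3r+1\ge3d+1.$$

Both maps are rational. So on an open set of full measure, the derivative of $\Psi$ has constant rank at most $3d$, while that of $(\Psi,P^\star)$ has rank at least $3d+1$. At such a point, choose a maximal set of components of $\Psi$ with independent differentials. By the constant rank theorem, they determine $\Psi$ locally. Some entry $s$ of $P^\star$ has a differential independent of theirs. Complete these functions to a chart. □

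*Proof of Theorem 4.2.* First let $(s,\xi)$ be uniform on a compact box in a chart of Lemma A.9. There $\Gamma$ is Lipschitz in $s$. Partition the range of $s$ into equal intervals of length between $c\Lambda_T^{-1/2}/2$ and $c\Lambda_T^{-1/2}$. Since $\Lambda_T\ge\Lambda_1>0$, one small $c$ permits this for all $T$. By Lemma A.8, we may also choose $c$ so that any two instances with the same $\xi$ and the same interval have divergence at most $1$.

Condition on $\xi$ and the interval. The mutual information between $s$ and the log is then at most $1$. Let $\hat s$ be the entry of $\widehat P$ corresponding to $s$. Success implies the event $E=\{|\hat s-s|\le\epsilon\Lambda_T^{-1/2}\}$. If $s$ and the log were independent, $E$ would have probability at most $4\epsilon/c$. Data processing applied to the indicator of $E$ gives, for $\epsilon<c/4$,
$$\Pr(E)\le\frac{1+\log2}{\log(c/4\epsilon)}.$$
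This tends to zero with $\epsilon$, uniformly in $T$ and $\widehat P$.

Countably many such boxes cover almost every instance. Apart from an arbitrarily small mass, any density is dominated by a multiple of the sum of finitely many box laws. The limit therefore holds for every density. □

*Proof of Theorem 2.1.* For part 1, let $f=\lim_T\widehat P_T$ when the limit exists, and $f=0$ otherwise. Apply Theorem 4.1 for each $(\bar a,\sigma)$, and then Fubini. For part 2, apply Theorem 4.2 with $T=\infty$ and an everywhere positive density. It gives $\Pr(f=P^\star)=0$, so this probability vanishes on almost every instance. □
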